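# A Constant-Factor Approximation Algorithm for Graph Label Selection with Hard Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph label selection asks for $k$ vertices that best represent a weighted graph. Its standard objective allows one selected vertex to stand for arbitrarily many others, so a single wrong label can ruin the prediction. We study the problem with a hard capacity on every vertex. This version exactly characterizes learning from adversarially corrupted labels, and it contains the task of distilling a graph into $k$ equally weighted points.

We give a deterministic polynomial-time $O(1)$-approximation for arbitrary edge weights and arbitrary non-uniform capacities. It exceeds neither the budget nor any capacity. For equally weighted points the factor is $4+\varepsilon$. The best published factor was $\tilde O(\log^{1.5} n)$, and it was stated without capacities.

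We replace tree cut sparsifiers by a hierarchy that loses only a constant factor, and we round with the modulo orientations behind the weak 3-flow theorem.

## 1. Introduction

Given a similarity graph $G=(V,E,w)$ on $n$ data points, which $k$ of them should be labeled? Guillory & Bilmes (2009) proposed to choose a set $L$ that maximizes
$$\Psi(L):=\min_{\emptyset\ne C\subseteq V\setminus L}\frac{w(C,V\setminus C)}{|C|}.$$
This is the Graph Label Selection Problem (GLS). Cohen-Addad et al. (2025) matched its optimum using $O(k\log n)$ labels and proved constant-factor hardness of approximation. John et al. (2026) obtained a $\tilde O(\log^{1.5}n)$-approximation with $k$ labels by running a dynamic program on a tree cut sparsifier.

A large value of $\Psi(L)$ does not make $L$ a faithful sample. In a star, the center alone achieves $\Psi=1$, and then every prediction rests on one label. We therefore give each vertex $v$ a *capacity* $u_v$, the number of points it may represent, and maximize
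$$\Psi_u(L):=\min_{C:\ |C|>u(C\cap L)}\frac{w(C,V\setminus C)}{|C|-u(C\cap L)},\qquad \mathrm{OPT}_k:=\max_{|L|\le k}\Psi_u(L).$$
We call this the Capacitated Label Selection Problem (CLS). For $u\equiv n$ it is GLS. The objective answers two questions exactly. To state them, write $\mathrm{TV}(\varphi):=\sum_{vv'\in E}w_{vv'}|\varphi_v-\varphi_{v'}|$.

- **Unreliable labels.** Suppose that the true labeling is $\ell\in\{0,1\}^V$ and that the answers on an unknown set $B\subseteq L$ are wrong. A predictor that always makes at most $\mathrm{TV}(\ell)/\tau+u(B)$ expected mistakes exists if and only if $\Psi_u(L)\ge\tau$ (see Appendix B). For $u\equiv n/k$, corrupting an $\eta$ fraction of the answers adds only $\eta$ to the bound on the error rate.
- **Distillation.** For $u\equiv n/k$ and $|L|=k$, the number $D=1/(n\Psi_u(L))$ is the smallest one for which
$$\Big|\frac1n\sum_{v\in V}\varphi_v-\frac1k\sum_{v\in L}\varphi_v\Big|\le D\cdot \mathrm{TV}(\varphi)\quad\text{for all }\varphi\in\mathbb R^V.$$
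This follows by integrating over the level sets of $\varphi$. So CLS asks for the subset whose plain average best estimates every smooth quantity, such as a training loss.

Changing the base case in the dynamic program of John et al. extends their guarantee to CLS. This approach pays for the quality of the tree cut sparsifier, which is $\Omega(\log n)$ on some graphs (Räcke & Shah, 2014). We remove the dependence on $n$.

**Theorem 1.1.** *There is a deterministic polynomial-time algorithm that takes a weighted graph, capacities $u\ge0$ and a budget $k$, and computes a set $L$ with*

- *$|L|\le k$ and*
- *$\beta\cdot\Psi_u(L)\ge\mathrm{OPT}_k$,*

*where $\beta=2200$.*

The same capacities appear on both sides of the guarantee. By the hardness of GLS, the factor cannot be brought arbitrarily close to $1$ unless P = NP. For distillation we obtain a much smaller constant.

**Theorem 1.2.** *If $u\equiv n/k$, then Theorem 1.1 holds with $\beta=4+\varepsilon$, for every fixed $\varepsilon>0$.*

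Both theorems allow numbers given in binary and extend to vertex importances.

**Overview.** We view the selected vertices as sinks that must absorb flow from all vertices. With hard capacities there may be no spare capacity anywhere, so rounding errors have to cancel across every cut.¹

In Section 3 we decompose $G$ into a tree of smaller graphs. A tree cut sparsifier joins the children of a node by a star. We keep the edges between them, and this brings the loss down to a constant. In Section 4 we round fractional selections with equal capacities using modulo orientations, which proves Theorem 1.2. Section 5 extends the rounding to unequal capacities. One linear program separates the different scales of capacity, and a second one ensures that labels only move towards larger capacities. In Section 6 we combine the hierarchy and the rounding in a dynamic program whose transitions are linear programs.

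¹ This is delicate even for $k=n/2$ and $u\equiv2$. An unweighted 5-regular graph has $\mathrm{OPT}_k\ge3$ exactly when it can be oriented with all out-degrees in $\{1,4\}$, that is, when it has a nowhere-zero 3-flow.

**Related Work.**

- *Active learning:* Cesa-Bianchi et al. (2010) treat label selection on unweighted trees. They, like the works above, assume correct answers.
- *Source location:* The flow form of GLS is the simultaneous source location problem. Andreev et al. (2009) solved it on trees and obtained congestion $O(\log^2n\log\log n)$ in general graphs. Theorem 1.1 gives constant congestion with the optimal number of sources, even when the sources have hard capacities.
- *Modulo orientations:* Thomassen (2012) proved the weak 3-flow conjecture. Lovász et al. (2013) reduced the required connectivity, and Hasanvand (2017) added bounds on the out-degrees. Our Lemma 4.1 is a weighted and algorithmic form of their results.
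- *Rounding:* Moving fractional openings towards larger capacities is the key step for capacitated $k$-center (Cygan et al., 2012; An et al., 2015). There the distance of each move is bounded, whereas we must bound the congestion of all moves together. Optimizing first and then rounding on the optimal face is an idea of Linhares & Swamy (2018) and Swamy et al. (2025).
- *Hierarchies:* Routing the boundary of a cluster inside the cluster is a standard requirement in tree sparsifiers (Harrelson et al., 2003; Räcke & Shah, 2014). We route it to a single vertex and show that the total congestion over all levels is constant.

## 2. Preliminaries

**Misc.** All input numbers are rational. For a vector $b$ we write $b(S)=\sum_{v\in S}b_v$. Products of vectors are taken coordinatewise, and $\mathbf 1_L$ is the indicator vector of $L$.

**Graphs and Cuts.** Graphs are undirected, have non-negative weights and may have parallel edges. We abbreviate $w_G(S):=w(S,V\setminus S)$ and drop the subscript when the graph is clear. The minimum weight of a cut separating $v$ from $v'$ is $\lambda_G(v,v')$, with $\lambda_G(v,v)=\infty$. The relation $\lambda_G(v,v')\ge\theta$ is an equivalence relation, and we call its classes *$\theta$-classes*.

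A *Gomory–Hu tree* is a tree on $V$ such that deleting any tree edge $vv'$ splits $V$ along a minimum $v$–$v'$ cut of $G$. The tree edge receives the weight of this cut. Such a tree can be computed in polynomial time (Gomory & Hu, 1961). Deleting its edges of weight less than $\theta$ leaves the $\theta$-classes as components.

**Flows.** A flow $f$ assigns a value $f_{vv'}=-f_{v'v}$ to every edge. We write $\mathrm{out}_f(v)$ for the net flow out of $v$. The flow has congestion at most $\kappa$ if $|f_e|\le\kappa w_e$ for all $e$.

A vector $b$ is *$\kappa$-drainable* if $b(S)\le\kappa\,w(S)$ for all $S\subseteq V$. By the max-flow min-cut theorem, this holds if and only if some flow of congestion at most $\kappa$ has $\mathrm{out}_f\ge b$. If $b(V)=0$, this flow has $\mathrm{out}_f=b$. If $b$ and $\kappa w$ are integral, the flow can be chosen integral. The sum of a $\kappa$-drainable and a $\kappa'$-drainable vector is $(\kappa+\kappa')$-drainable.

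**Capacitated Label Selection (CLS).** From now on every vertex has an importance $d_v\ge0$, and $d(C)$ replaces $|C|$ in the definition of $\Psi_u$. We assume $1\le k\le n$. For $0<\tau<\infty$,
$$\Psi_u(L)\ge\tau\iff d-u\mathbf 1_L\text{ is }(1/\tau)\text{-drainable}.\tag{1}$$

**Guessing the Optimum.** An *$\alpha$-test* takes a value $\tau>0$. It either returns a set $L$ with $|L|\le k$ and $\Psi_u(L)\ge\tau/\alpha$, or it rejects. It may reject only if $\mathrm{OPT}_k<\tau$.

An $\alpha$-test yields a $(1+\varepsilon)\alpha$-approximation. Indeed, scale $w,d,u$ to integers. Every finite positive value of $\Psi_u$ then lies between $1/d(V)$ and $\sum_e w_e$. We try the polynomially many values $(1+\varepsilon)^i/d(V)$ in this range and use the largest one that is accepted. If $\mathrm{OPT}_k=0$, any set is optimal. If $\mathrm{OPT}_k=\infty$, the support of $d$ is optimal, which we check directly.

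## 3. Reducing to a Tree of Graphs

We first describe the structure that takes the place of the tree cut sparsifier.

**Definition 3.1 (Local Graphs).** Let $T$ be a rooted tree on $V$. Let $X_v$ be the set of descendants of $v$, including $v$. For $h\in V$, the *local graph* $G_h$ is obtained from $G[X_h]$ by contracting $X_c$ into $c$ for every child $c$ of $h$ and deleting loops. Its vertex set $V_h$ consists of $h$ and its children.

Let $E_h$ be the set of edges of $G$ that appear in $G_h$. An edge lies in $E_h$ exactly when $h$ is the lowest common ancestor of its endpoints. So the sets $E_h$ partition $E$.

**Lemma 3.2 (Hierarchy).** *In polynomial time we can compute a rooted tree $T$ on $V$ with the following properties.*

*(a) For every child $c$ of a vertex $h$, we have $w(X_c)\le5\lambda_{G_h}(c,h)$.*

*(b) For every set $S$ of children of a vertex $h$, we have $w\big(\bigcup_{c\in S}X_c\big)\le2\,w_{G_h}(S)$.*

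*(c) For every $S\subseteq V$, we have $\sum_{h\in V}w_{G_h}(S\cap V_h)\le3\,w(S)$.*

Property (b) transfers solutions from $G$ to the local graphs, and (c) transfers them back. Property (a) will let us round inside a local graph.

*Proof.* **Construction.** We recurse on triples $(X,h,\mu)$ with $h\in X\subseteq V$ and $\mu\in\mathbb R^X_{\ge0}$. Here $X$ will become $X_h$, and we also write $\mu_h$ for $\mu$. We maintain the invariant
$$\mu(x)\ge w(\{x\},V\setminus X)\ \text{ for }x\in X,\qquad \mu(S)\le w_{G[X]}(S)\ \text{ for }S\subseteq X\setminus\{h\}.\tag{2}$$
We start with $(V,r,0)$ for an arbitrary root $r$, and we stop when $X=\{h\}$.

By (2), there is a flow of congestion at most $2$ in $G[X]$ that sends $2\mu(x)$ units from every $x\ne h$ to $h$. Among these flows, choose $f$ to minimize $\sum_e\max\{0,|f_e|-w_e\}$. Cancelling cycles does not increase this cost, so we may assume that $f$ decomposes into paths ending at $h$.

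By LP duality there is a potential $p\in\mathbb R^X$ such that each $f_{xx'}$ minimizes
$$\max\{0,|t|-w_{xx'}\}-(p_x-p_{x'})\,t\qquad\text{over }|t|\le2w_{xx'}.$$
Call the classes of vertices with equal potential *levels*. An edge inside a level has $|f_e|\le w_e$. An edge between two levels carries at least $w_e$ units towards the lower one. In particular, no flow path returns to a level that it has left.

Let $\tilde w_e:=\max\{w_e,|f_e|\}\le2w_e$, and for $S\subseteq X\setminus\{h\}$ define
$$\phi(S):=2\mu(S)+\tilde w(S,X\setminus S).$$
Let $B$ be a level, with $h$ removed if it is present. On subsets of $B$, the function $\phi$ is the cut function of a graph on $B\cup\{z\}$, where $z$ is a new vertex. Compute a Gomory–Hu tree of this graph and root it at $z$. For every child $c$ of $z$, let $X_c$ be the vertex set of its subtree. These sets partition $B$, and $X_c$ minimizes $\phi(S)$ subject to $c\in S\subseteq B$.

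We do this for every level. Each such $c$ becomes a child of $h$ in $T$, and we recurse on $(X_c,c,\mu_c)$ with
$$\mu_c(x):=2\mu(x)+\tilde w(\{x\},X\setminus X_c).$$
The first part of (2) clearly holds for $\mu_c$. For the second part, let $S\subseteq X_c\setminus\{c\}$. Since $\tilde w=w$ inside a level,
$$0\le\phi(X_c\setminus S)-\phi(X_c)=w_{G[X_c]}(S)-\mu_c(S).$$

**Property (a).** Let $A$ be the side of $c$ in a minimum $c$–$h$ cut of $G[X]$, and let $\lambda$ be the weight of this cut. Contraction does not decrease connectivity, so $\lambda\le\lambda_{G_h}(c,h)$. Let $S:=A\cap B$, where $B\ni c$ is as above. We bound $\phi(S)$.

An edge that leaves $S$ but stays inside the level also leaves $A$. Such edges contribute at most $\lambda$. The rest of $\phi(S)$ counts the flow paths that start in $S$, enter the level at a vertex of $S$, or leave the level at a vertex of $S$. Each path is counted at most twice. Every counted path has to leave $A$ to reach $h$, so these paths have total value at most $2\lambda$. Hence
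$$w(X_c)\le\mu_c(X_c)=\phi(X_c)\le\phi(S)\le5\lambda .$$

**Property (b).** Let $U=\bigcup_{c\in S}X_c$. By (2),
$$w(U)\le w_{G[X]}(U)+\mu(U)\le2w_{G[X]}(U)=2w_{G_h}(S).$$

**Property (c).** Fix $S\subseteq V$. Let $\Delta(x,x')$ be $1$ if $S$ separates $x$ from $x'$, and $0$ otherwise. Define
$$M_h:=\sum_{x\in X_h}\mu_h(x)\Delta(x,h),\qquad W_h:=\sum_{xx'\in E_h}w_{xx'}\Delta(x,x').$$
Note that $\sum_hW_h=w(S)$. For $x\in X_h$, let $\bar x$ be its image in $V_h$. Projecting the flow paths of $f$ to $G_h$ and using the triangle inequality gives
$$2M_h\le\sum_{x\in X_h}2\mu_h(x)\Delta(x,\bar x)+\sum_{xx'\in E_h}\tilde w_{xx'}\Delta(\bar x,\bar x').$$
We now apply $\Delta(\bar x,\bar x')\le\Delta(x,x')+\Delta(x,\bar x)+\Delta(x',\bar x')$. For $x\in X_c$, the total coefficient of $\Delta(x,\bar x)$ is then exactly $\mu_c(x)$. Therefore
$$2M_h\le2W_h+\sum_{c\text{ child of }h}M_c .$$
Summing over $h$ gives $\sum_hM_h\le2w(S)$. The same triangle inequality also gives $w_{G_h}(S\cap V_h)\le W_h+\sum_cM_c$. Summing this over $h$ proves (c).

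Finally, there are $n$ recursive calls. After scaling $w$ to integers, each minimum-cost flow can be chosen integral, and $\mu_c(X_c)\le5\sum_ew_e$. So the construction takes polynomial time. ∎

## 4. Rounding with Equal Capacities

Our basic tool rounds a fractional selection so that the error on every set is bounded by its cut.

**Lemma 4.1 (Integer Rounding).** *Let $G$ be a weighted graph and $\varepsilon>0$. Let $y\in\mathbb Q^V$ have an integer sum on every $1$-class. In time polynomial in the input size and $1/\varepsilon$, we can compute $Y$ with $Y_v\in\{\lfloor y_v\rfloor,\lceil y_v\rceil\}$ such that*
$$|Y(S)-y(S)|\le(3/2+\varepsilon)\,w(S)\qquad\text{for all }S\subseteq V.$$

**Remark on prior work.** The combinatorial content of this lemma is due to Thomassen (2012), Lovász et al. (2013) and Hasanvand (2017). Their statements concern the existence of orientations. In Appendix A we follow their induction, check that it can be carried out in polynomial time, and deduce the lemma.

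The lemma suffices to select equally weighted points. With importances, the capacity of every vertex is $u=d(V)/k$.

*Proof of Theorem 1.2.* We give a $(4+2\varepsilon)$-test, which is enough after rescaling $\varepsilon$. Given $\tau$, use the weights $w':=w/(\tau u)$. By (1), a set $L^*$ of size at most $k$ with $\Psi_u(L^*)\ge\tau$ has size exactly $k$ and satisfies
$$\big|\,|L^*\cap S|-d(S)/u\,\big|\le w'(S)\qquad\text{for all }S.$$
Compute a Gomory–Hu tree for $w'$. Let $\mathcal S$ contain both sides of every tree edge of weight less than $1/2$. For $S\in\mathcal S$, the number $|L^*\cap S|$ must be the integer $k_S$ nearest to $d(S)/u$.

By linear programming we search for $y\in[0,1]^V$ such that $y(V)=k$, $y(S)=k_S$ for all $S\in\mathcal S$, and $d/u-y$ is $1$-drainable for $w'$. If there is none, then $L^*$ does not exist and we reject.

Every $\frac12$-class of $w'$ is obtained from $V$ by removing disjoint members of $\mathcal S$, so $y$ has an integer sum on it. We apply Lemma 4.1 with the weights $2w'$. This gives $Y=\mathbf 1_L$ with $|L|=k$ such that $y-Y$ is $(3+2\varepsilon)$-drainable for $w'$. Hence $d/u-\mathbf 1_L$ is $(4+2\varepsilon)$-drainable for $w'$, which means $\Psi_u(L)\ge\tau/(4+2\varepsilon)$. ∎

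## 5. Reducing Unequal Capacities to Equal Capacities

Lemma 4.1 controls the number of labels in each set. When a label at $v$ absorbs $g_v$ units of flow, we need to control their total capacity instead. We first show that the rounding can be made to move labels only towards larger values of $g$.

**Lemma 5.1 (Uphill Rounding).** *Let $\Gamma$ be a weighted graph, and let $R$ be a set of terminals contained in one $1$-class, with values $g\in\mathbb Q^R$. At most one terminal $z$ is declared* free. *Let $y\in\mathbb Q^R$ have an integer sum, with $y_v\in[0,1]$ for all non-free $v$.*

*In polynomial time we can compute $Y\in\mathbb Z^R$, with $Y_v\in\{0,1\}$ for all non-free $v$, and a flow of congestion at most $4$ whose net outflow is $y-Y$ on $R$ and zero elsewhere. The flow decomposes into paths from terminals with $y_s>Y_s$ to terminals with $y_t<Y_t$. Every such path from $s$ to $t$ satisfies $g_s\le g_t$, and it visits $z$ only if $g_s\le g_z$.*

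*Proof.* Write $w$ for the weights of $\Gamma$, and extend vectors on $R$ by zero. Solve the linear program
$$\max\ \sum_{v\in R}g_vy'_v\quad\text{s.t.}\quad \mathrm{out}_f=y-y',\quad|f_e|\le2w_e,\quad y'\in\mathbb R^R,\quad y'_v\in[0,1]\text{ for non-free }v.$$
It is feasible and bounded. Let $p$ be optimal multipliers for the equality constraints. The optimal solution maximizes
$$\sum_{v\in R}(g_v-p_v)y'_v+\sum_{vv'}(p_{v'}-p_v)f_{vv'}$$
subject to the remaining constraints. Thus $f_{vv'}=2w_{vv'}$ whenever $p_v<p_{v'}$. Moreover $p_z=g_z$, and for non-free terminals
$$y'_v<1\implies g_v\le p_v,\qquad y'_v>0\implies g_v\ge p_v.\tag{3}$$

The vector $y'$ has the same sum as $y$. Round it to $Y$ using Lemma 4.1 with $\varepsilon=1/2$. Then there is a flow $f'$ of congestion at most $2$ with $\mathrm{out}_{f'}=y'-Y$. The flow $f+f'$ has congestion at most $4$ and net outflow $y-Y$. On an edge with $p_v<p_{v'}$, the flow $f'$ can at most cancel $f$. So $f+f'$ never goes from a higher to a lower potential.

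Decompose $f+f'$ into paths and cycles, and drop the cycles. If a path starts at a non-free terminal $s$, then $Y_s=0$, and hence $y'_s<1$. If it ends at a non-free terminal $t$, then $Y_t=1$, and hence $y'_t>0$. By (3) and $p_z=g_z$, every path satisfies
$$g_s\le p_s\le p_t\le g_t.$$
If it visits $z$, then also $g_s\le p_s\le p_z=g_z$. ∎

Moving one label of capacity $g$ along an edge loads that edge with $g$ units. So Lemma 5.1 is useful when the capacities have a common scale. Treating each scale with its own copy of the graph would lose a logarithmic factor. The next theorem avoids this by confining different scales to disjoint sets of edges.

**Theorem 5.2 (Capacitated Rounding).** *Let $G$ be a weighted graph with a root $r$. Let $g\in\mathbb Q^V_{\ge0}$ satisfy $g_v\le\lambda_G(v,r)$ for all $v\ne r$. Given $y\in[0,1]^V$, we can compute in polynomial time $Y\in\{0,1\}^V$ such that $Y(V)\le\lceil y(V)\rceil$ and $g\cdot(y-Y)$ is $72$-drainable.*

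*Proof.* **Saving labels.** Solve the linear program
$$\min\ y'(V)\quad\text{s.t.}\quad\mathrm{out}_f\ge g\cdot(y-y'),\quad|f_e|\le40w_e,\quad y'\in[0,1]^V.$$
Let $\pi\ge0$ be optimal multipliers for the first family of constraints. The optimal value equals the minimum of
$$y'(V)+\sum_v\pi_vg_v(y_v-y'_v)-\sum_{vv'}(\pi_v-\pi_{v'})f_{vv'}$$
subject to the remaining constraints. Evaluate this expression at $y'=y$ and at the flow that sends $40w_e$ along every edge towards smaller $\pi$. For the optimal $y'$ we obtain
$$y'(V)\le y(V)-40\,\mathrm{TV}(\pi).\tag{4}$$
Let $R:=\{v:0<y'_v<1\}$. By complementary slackness,
$$\pi_vg_v=1\qquad\text{for all }v\in R.\tag{5}$$
We set $Y_v:=y'_v$ outside $R$. It remains to round on $R$.

**Separating the scales.** For $\rho>0$, group the vertices into *bands* according to the interval $[\rho2^i,\rho2^{i+1})$, $i\in\mathbb Z$, that contains $\pi_v$. The vertices with $\pi_v=0$ form one more band. Let $q_v$ be the maximum of $\pi$ on the band of $v$, so that $\pi_v\le q_v\le2\pi_v$. An edge is *crossing* if its endpoints lie in different bands. We choose $\rho$ such that
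$$\sum_{vv'\text{ crossing}}w_{vv'}(q_v+q_{v'})\le5\,\mathrm{TV}(\pi).\tag{6}$$

To see that this is possible, draw $\log_2\rho$ uniformly from $[0,1)$. Suppose $vv'$ is crossing and $\pi_v>\pi_{v'}$. The lower threshold $\theta$ of the band of $v$ lies in $(\pi_{v'},\pi_v]$, and $q_v+q_{v'}\le3\theta$. The expected sum of all thresholds $\rho2^i$ in this interval is $(\pi_v-\pi_{v'})/\ln2$. Since $3/\ln2<5$, some $\rho$ satisfies (6). The left side of (6) depends only on the partition into bands. Every such partition arises with $\rho$ equal to a positive value of $\pi$ (unless $\pi=0$), so we can try them all.

**The auxiliary graph.** We build a graph $\Gamma$ on $V\cup\{z\}$, where $z$ is a new vertex.

- An edge $vv'$ inside a band is kept, with weight $2q_vw_{vv'}$.
- A crossing edge $vv'$ is replaced by an edge $vz$ of weight $2q_vw_{vv'}$ and an edge $v'z$ of weight $2q_{v'}w_{vv'}$.

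By (6), we have $w_\Gamma(\{z\})\le10\,\mathrm{TV}(\pi)$. Now let $v\in R\setminus\{r\}$ lie in the band $B$. For every $S$ with $v\in S\subseteq V\setminus\{r\}$, equation (5) gives
$$w_\Gamma(S)\ge2q_v\,w_G(S\cap B)\ge2q_vg_v\ge2.$$
So $v$ can send two units to $\{r,z\}$ in $\Gamma$, along paths that stop at the first of these two vertices they reach. It follows that $\lambda_{\Gamma-z}(v,r)\ge1$ or $\lambda_\Gamma(v,z)\ge1$. Let $R_1:=\{v\in R:\lambda_{\Gamma-z}(v,r)\ge1\}$ and $R_2:=R\setminus R_1$.

**Rounding.** Obtain $y''\in[0,1]^V$ from $y'$ by raising entries in $R_1$ until they sum to $\lceil y'(R_1)\rceil$. We apply Lemma 5.1 to $y''$ twice.

1. We use the graph $\Gamma-z$ and the terminals $R_1$, none of them free. This gives $Y(R_1)<y'(R_1)+1$.
2. We use the graph $\Gamma$ and the terminals $R_2\cup\{z\}$, where $z$ is free, $g_z:=0$ and $y''_z:=-y''(R_2)$. The increase $Y(R_2)-y'(R_2)$ is the net outflow of $z$. It is therefore at most $4w_\Gamma(\{z\})\le40\,\mathrm{TV}(\pi)$.

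Together with (4), this gives $Y(V)<y(V)+1$. Since $Y(V)$ is an integer, $Y(V)\le\lceil y(V)\rceil$.

**Congestion.** Take the paths from either application and discard those that start at $z$. Every other path starts at some $s\in R$, where $g_s>0$. So it avoids $z$ and stays in the band of $s$. Multiply its value by $g_s$ and route it in $G$. By (5) we have $g_s\le2/q_s$. Hence an edge $e$ in a band with maximum $q$ receives at most
$$\frac2q\cdot4\cdot2qw_e=16w_e$$
units. A source $s$ now sends exactly $g_s(y''_s-Y_s)$. A sink $t$ receives at most $g_t(Y_t-y''_t)$, because all paths that reach it have $g_s\le g_t$.

The two applications together show that $g\cdot(y''-Y)$ is $32$-drainable. The vector $g\cdot(y-y')$ is $40$-drainable, and $g\cdot(y'-y'')\le0$. Adding the three vectors proves the theorem. ∎

## 6. Solving Capacitated Label Selection using Dynamic Programming

We now give a $2166$-test. Given $\tau$, multiply $d$ and $u$ by $\tau$, and then scale $w,d,u$ by a common factor to make them integral. We may reject only if no set $L^*$ of size at most $k$ makes $d-u\mathbf 1_{L^*}$ $1$-drainable.

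Let $T$ be the tree from Lemma 3.2, with root $r$. The state $\mathrm{DP}_h(j)$ is an optimistic estimate of the net flow that $X_h$ can take in from outside when it contains $j$ labels. It will be a non-decreasing concave function on a real interval $[m_h,k]$, where $m_h$ is an integer, and it will be linear between consecutive integers.

**Definition 6.1 (Transition).** Suppose that $\mathrm{DP}_c$ is known for all children $c$ of $h$. Let $P_h(j)$ be the maximum $t$ for which there are $y_h\in[0,1]$ and $j_c\in[m_c,k]$ such that

- $y_h+\sum_cj_c\le j$, and
- the vector $b$ with $b_h=t+d_h-u_hy_h$ and $b_c=-\mathrm{DP}_c(j_c)$ is $2$-drainable in $G_h$.

If there is no such $t$, let $P_h(j)=-\infty$.

This definition includes leaves, for which $G_h$ is a single vertex. Each $\mathrm{DP}_c$ is a minimum of linear functions. So, after adding flow variables, $P_h(j)$ is the value of a linear program. In particular, $P_h$ is concave and non-decreasing in $j$.

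**Definition 6.2 (DP-State).** Let $m_h$ be the smallest integer $j\in[0,k]$ with $P_h(j)\ge-w(X_h)$. If there is none, the test rejects. Otherwise, $\mathrm{DP}_h$ is the least concave function on $[m_h,k]$ with
$$\mathrm{DP}_h(j)\ge\min\{w(X_h),\lfloor P_h(j)\rfloor\}\qquad\text{for }j=m_h,\dots,k.$$

This function has the shape promised above. Since $P_h$ is concave, it satisfies
$$-w(X_h)\le\mathrm{DP}_h(j)\le\min\{w(X_h),P_h(j)\}.\tag{7}$$
At the root we have $w(X_r)=0$, and hence $\mathrm{DP}_r\equiv0$.

We first show that the test does not reject a feasible instance.

**Lemma 6.3.** *If $|L^*|\le k$ and $d-u\mathbf 1_{L^*}$ is $1$-drainable, then the test does not reject.*

*Proof.* Take an integral flow $f$ of congestion at most $1$ with $\mathrm{out}_f\ge d-u\mathbf 1_{L^*}$. Let $j^*_v:=|L^*\cap X_v|$, and let $t^*_v$ be the net flow into $X_v$. This is an integer with $|t_v^*|\le w(X_v)$. We show by induction from the leaves that $m_h\le j_h^*$ and $\mathrm{DP}_h(j^*_h)\ge t^*_h$.

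In Definition 6.1, choose $t=t^*_h$, $y_h=\mathbf 1_{L^*}(h)$ and $j_c=j^*_c$. Then $b\le b^*$, where
$$b^*_c:=-t^*_c,\qquad b^*_h:=t^*_h+\mathrm{out}_f(h)=\sum_ct^*_c.$$
For a set $S$ of children, $b^*(S)$ is the net flow out of $\bigcup_{c\in S}X_c$. Lemma 3.2(b) therefore gives $|b^*(S)|\le2w_{G_h}(S)$. Since $b^*(V_h)=0$, the same bound holds for sets that contain $h$. So $b$ is $2$-drainable, and $P_h(j_h^*)\ge t^*_h$. The claim now follows from Definition 6.2. ∎

Next we show that the table can be turned into a solution.

**Lemma 6.4.** *If the test does not reject, we can compute $L$ with $|L|\le k$ such that $d-u\mathbf 1_L$ is $2166$-drainable.*

*Proof.* We assign integer budgets $J_h\in[m_h,k]$ from the root downwards, starting with $J_r=k$. Consider a vertex $h$ whose budget is known. Lowering $t$ preserves feasibility in Definition 6.1. So by (7), the program for $P_h(J_h)$ has a solution $y_h,(j_c),b$ with $t=\mathrm{DP}_h(J_h)$. Define
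$$g_h:=u_h,\qquad g_c:=\mathrm{DP}_c(\lceil j_c\rceil)-\mathrm{DP}_c(\lfloor j_c\rfloor),\qquad y_c:=j_c-\lfloor j_c\rfloor .$$
By (7) and Lemma 3.2(a),
$$0\le g_c\le2w(X_c)\le10\lambda_{G_h}(c,h).$$
We can thus apply Theorem 5.2 to $G_h$, with root $h$ and all weights multiplied by $10$. Let $Y$ be the result. We put $h$ into $L$ if $Y_h=1$. We set $J_c:=\lceil j_c\rceil$ if $Y_c=1$, and $J_c:=\lfloor j_c\rfloor$ otherwise. Then
$$Y_h+\sum_cJ_c\le\sum_c\lfloor j_c\rfloor+\lceil y(V_h)\rceil=\Big\lceil y_h+\sum_cj_c\Big\rceil\le J_h.$$
Summing over all $h$ gives $|L|\le k$.

The vector $b^h:=b+g\cdot(y-Y)$ on $V_h$ is $(2+720)$-drainable in $G_h$. Because $\mathrm{DP}_c$ is linear between consecutive integers, its entries are
$$b^h_h=\mathrm{DP}_h(J_h)+d_h-u_h\mathbf 1_L(h),\qquad b^h_c=-\mathrm{DP}_c(J_c).$$
Extend these vectors by zero and add them. The term $\mathrm{DP}_v(J_v)$ cancels for every $v\ne r$, and it is zero for $v=r$. Hence $\sum_hb^h=d-u\mathbf 1_L$. By Lemma 3.2(c), every $S\subseteq V$ satisfies
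$$d(S)-u(S\cap L)=\sum_hb^h(S\cap V_h)\le722\sum_hw_{G_h}(S\cap V_h)\le2166\,w(S).\qquad∎$$

Lemmas 6.3 and 6.4 give a $2166$-test. Guessing the optimum within a factor of $1.01$ yields the guarantee of Theorem 1.1, since $1.01\cdot2166<2200$.

**Runtime.** One test solves $O(nk)$ linear programs and calls Theorem 5.2 at most $n$ times. Each $\mathrm{DP}_h$ is the upper hull of integer points with coordinates bounded by $k$ and $w(X_h)$, so bit lengths do not grow along the tree. The algorithm is therefore deterministic and polynomial.

## 7. Conclusion

Label selection can be approximated within a constant factor on every weighted graph, even when each label may represent only a prescribed number of points. This gives a learner for unreliable labels that loses nothing in the budget or in the noise term, and only a constant factor in the cut term. It also gives a nearly optimal unweighted summary of a graph.

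Our results are theoretical. The constant in Theorem 1.1 is large, the orientation algorithm has a high polynomial runtime, and we have run no experiments. A fast version of Lemma 4.1 is the main obstacle to a practical method. Our rounding also uses that all labels cost the same. We leave open whether a constant factor is possible with arbitrary capacities and arbitrary label costs together.

## A. Computing Modulo Orientations

In this appendix we prove Lemma 4.1. We use two classical facts.

- *Splitting off* (Mader, 1978). In a multigraph with all degrees even, the edges at any vertex $v$ can be paired so that replacing each pair $av,vb$ by an edge $ab$ preserves the connectivity between any two other vertices. The pairs can be found one at a time by minimum cut computations.
- *Small cuts.* In an $n$-vertex graph whose cuts all have weight at least $\lambda>0$, there are $O(n^8)$ cuts of weight at most $4\lambda$ (Karger & Stein, 1996). They can be listed in deterministic polynomial time (Vazirani & Yannakakis, 1992).

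Fix an even integer $N\ge16$. We consider loopless unweighted multigraphs in which each vertex $v$ holds $x_v\in\{0,\dots,N\}$ tokens. Every oriented edge transfers one token from its tail to its head. A vertex is *settled* if $x_v\in\{0,N\}$. An orientation is *good at $v$* if the final count at $v$ is $0$ or $N$, and equals $x_v$ when $v$ is settled.

Let $\delta(S)$ be the number of edges with exactly one end in $S$. Let $\|a\|$ be the distance from $a$ to $N\mathbb Z$, and define the *slack*
$$\sigma(S):=\delta(S)-\|x(S)\|.$$

The first lemma is the extension theorem of Lovász et al. (2013), with the degree bound of Hasanvand (2017).

**Lemma A.1.** *Consider a multigraph on $W\cup\{z\}$, with tokens on $W\ne\emptyset$, in which exactly the edges at $z$ are oriented. Let $\iota$ be the net number of tokens that they bring into $W$. Assume that*

*(i) $\delta(\{v\})\equiv x_v\pmod2$ for all $v\in W$,*

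*(ii) $x(W)+\iota\equiv0\pmod N$ and $\sigma(W)\le N-2$,*

*(iii) $\sigma(S)\ge N-2$ for all non-empty $S\subsetneq W$, with the possible exception of one settled singleton.*

*In time polynomial in $N$ and the size of the graph, we can extend the orientation to one that is good at all vertices of $W$.*

*Proof.* By (i), all slacks are even. Suppose first that $W=\{v\}$. Then $|\iota|\le N-2+\|x_v\|$, so the multiple $x_v+\iota$ of $N$ lies strictly between $-N$ and $2N$. If $v$ is settled, then $|\iota|<N$, and hence $\iota=0$. So the orientation is good.

For $|W|\ge2$, we perform the first applicable step below and recurse.

*Step 1: Some set $A$ with $2\le|A|<|W|$ has $\sigma(A)\le N-2$.* Contract $A$ into one vertex with $x(A)\bmod N$ tokens. The conditions are inherited, so we can solve this instance. Doing so orients the boundary of $A$. Then merge everything outside $A$ into $z$ and solve the instance with $W=A$. It satisfies (ii) by the choice of $A$ and because the first orientation is good at the contracted vertex. It inherits (i) and (iii).

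In the remaining steps, all such sets have slack at least $N$, so their slack may drop by $2$.

*Step 2: Some vertex $v$ is settled.* Choose the exceptional vertex if there is one. If $v$ has two distinct neighbors $a,b$, replace two edges $av,vb$ by $ab$, oriented consistently if $z\in\{a,b\}$. This preserves the slack of $W$ and of all other singletons, and lowers any slack by at most $2$. We let $v$ be the exception. An orientation of $ab$ is lifted to a directed path through $v$.

Otherwise $v$ has at most one neighbor. This neighbor is not $z$, since that would give $\sigma(W\setminus\{v\})<\sigma(W)\le N-2$. Orient half of the edges at $v$ each way and delete $v$. This amounts to contracting $v$ into another vertex of $W$, so the conditions are inherited.

*Step 3: Some edge $ab$ inside $W$ has $x_a\le N/2\le x_b$.* Orient it from $a$ to $b$, transfer the token and delete the edge. Since neither endpoint is settled, both $\|x_a\|$ and $\|x_b\|$ drop by one. So singletons and $W$ keep their slack, and other slacks drop by at most $2$.

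Suppose that none of these steps applies. Then $W$ induces a connected graph, since a partition into $S,S'$ without edges between them would give $\sigma(W)\ge\sigma(S)+\sigma(S')\ge2N-4$. Hence either all counts are below $N/2$ or all are above it. Reversing all edges and replacing $x$ by $N-x$ if necessary, we assume that $0<x_v<N/2$ for all $v\in W$.

*Step 4: Some edge is oriented from a vertex $v$ to $z$.* Remove one token from $v$ and delete the edge. Singletons keep their slack, $\sigma(W)$ does not increase, and other slacks drop by at most $2$.

*Step 5: All $D:=\delta(W)$ edges at $z$ point into $W$.* By (ii), $\|x(W)\|=\|D\|$ and $D-\|D\|\le N-2$, which forces $D<N$.

If $D>0$, take an edge from $z$ to some $v$ and replace it by $N/2-1$ edges from $v$ to $z$. If $D=0$, take any $v$ and add $N/2$ edges from $v$ to $z$. In both cases, add $N/2$ tokens to $v$. This does not change the final counts under any orientation, and it preserves (i) and the congruence in (ii).

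Note that $\|a+N/2\|=N/2-\|a\|$. So the new slack of $W$ is $0$ if $D=0$, and it is $D+\|D\|-2\le N-2$ otherwise. A proper subset $S\ni v$ has new slack at least $\sigma(S)+2\|x(S)\|-2$. This is at least $N-2$, because either $\sigma(S)\ge N$, or $S=\{v\}$ and $\|x_v\|\ge1$. All other slacks are unchanged. Now $N/2<x_v<N$, so the next step is Step 1 or Step 3.

*Runtime.* Step 1 divides the quantity $|W|-1$ into two positive parts and partitions the unoriented edges. So it occurs at most $|W|$ times in total. Steps 2 and 3 reduce the number of vertices or of unoriented edges. Between two executions of Steps 1–3 in one instance, Step 4 occurs at most $\delta(W)\le3N/2$ times, and Step 5 at most once.

It remains to find the set $A$ in Step 1. Temporarily join a non-exceptional vertex of $W$ by $N$ edges to $z$, and by $N$ edges to the exceptional vertex if there is one. Every cut now has at least $N-2$ edges. Every candidate $A$ has at most $3N/2+2N\le4(N-2)$ boundary edges. So we can list all candidates and check their slack. ∎

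We now remove the assumption that the whole graph is well connected.

**Lemma A.2.** *Suppose that all degrees and all token counts are even, and that the number of tokens in every $(3N/2)$-class is divisible by $N$. In time polynomial in $N$ and the size of the graph, we can find an orientation that is good at every vertex.*

*Proof.* We use induction on the number of vertices, the empty graph being trivial. If some vertex is settled, we split it off and delete it. A pair of parallel edges that would form a loop is oriented as a 2-cycle and deleted. The classes lose only this vertex, so the induction hypothesis applies.

Suppose that no vertex is settled. Let $A$ be an inclusion-wise minimal non-empty set with $\delta(A)\le N-2$. Such a set exists, since the whole vertex set qualifies, and it can be found by minimum cut computations. It is a union of classes. So $x(A)\equiv0\pmod N$, and hence $|A|\ge2$.

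Contract $A$ into a vertex without tokens. Classes can only merge, so by induction we can orient the contracted graph. We extend the orientation into $A$ using Lemma A.1, with $W=A$ and everything else merged into $z$. Conditions (i) and (ii) are immediate. For (iii), let $\emptyset\ne S\subsetneq A$. If $\|x(S)\|=0$, then $\sigma(S)>N-2$ by minimality. Otherwise $S$ splits a class, and $\sigma(S)\ge3N/2-N/2=N$. ∎

*Proof of Lemma 4.1.* After subtracting $\lfloor y_v\rfloor$, we may assume that $y\in[0,1)^V$. Let $M:=\max\{8,\lceil2(|V|+|E|)/\varepsilon\rceil\}$ and $N:=2M$.

Round each $My_v$ up or down so that the sum on every $1$-class is preserved, and let $x_v$ be twice the result. If $S$ is a union of $1$-classes, then $x(S)/N=y(S)$. Otherwise $w(S)\ge1$, and the two numbers differ by at most $|V|/M\le\varepsilon/2$. In both cases,
$$|x(S)/N-y(S)|\le(\varepsilon/2)\,w(S).$$

Replace every edge $e$ by $2\lfloor(3+\varepsilon)M\min\{w_e,1\}/2\rfloor$ parallel edges. A cut of weight at least $1$ now has at least $(3+\varepsilon)M-2|E|\ge3N/2$ edges. So every $(3N/2)$-class of the multigraph is a union of $1$-classes of $G$, and Lemma A.2 applies.

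Let $NY_v$ be the final count at $v$. Then $Y_v\in\{0,1\}$, and $Y_v=0$ whenever $y_v=0$. Each edge moves one token, so
$$|Y(S)-x(S)/N|\le\delta(S)/N\le(3/2+\varepsilon/2)\,w(S).$$
Adding the two bounds proves the lemma. ∎

## B. Predicting from Unreliable Labels

We prove the characterization stated in the introduction. A learner queries a set $L$ and receives answers $a\in\{0,1\}^L$, which may be wrong. It outputs $p\in[0,1]^V$ and predicts the label $1$ at $v$ with probability $p_v$. If the true labeling is $\ell$, its expected error is $\sum_vd_v|p_v-\ell_v|$.

For $0<\tau<\infty$, define
$$\mathrm{cost}(\ell):=\mathrm{TV}(\ell)/\tau+\sum_{v\in L}u_v|\ell_v-a_v| .$$
We call the learner *$(\tau,u)$-accurate* if its expected error is at most $\mathrm{cost}(\ell)$, for all answers $a$ and all $\ell\in\{0,1\}^V$.

**Lemma B.1.** *If $\Psi_u(L)\ge\tau$, then there is a polynomial-time $(\tau,u)$-accurate learner that queries $L$. Conversely, suppose that a $(\tau,u)$-accurate learner chooses its queries deterministically, possibly adaptively. Then the set $L$ that it queries when all answers are $0$ has $\Psi_u(L)\ge\tau$.*

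*Proof.* Suppose that $\Psi_u(L)\ge\tau$, and fix the answers. If two labelings $\ell,\ell'$ differ exactly on $C$, then
$$d(C)\le w(C)/\tau+u(C\cap L)\le\mathrm{cost}(\ell)+\mathrm{cost}(\ell').\tag{8}$$
The expected error is affine in $p$. By the minimax theorem, it suffices to find, for every distribution over labelings, a prediction whose expected error is at most $\mathbb E\,\mathrm{cost}(\ell)$.

Let $m:=\mathbb E\,\ell$, and let $\ell^\theta$ be the indicator vector of $\{v:m_v>\theta\}$. Predicting the more likely label at each vertex has expected error
$$\sum_vd_v\min\{m_v,1-m_v\}=\int_0^{1/2}d(\{v:\theta<m_v\le1-\theta\})\,\mathrm d\theta\le\int_0^1\mathrm{cost}(\ell^\theta)\,\mathrm d\theta .$$
The inequality applies (8) to $\ell^\theta$ and $\ell^{1-\theta}$. The last integral equals $\mathrm{cost}(m)$, which is at most $\mathbb E\,\mathrm{cost}(\ell)$ by convexity.

So a suitable $p$ exists. It is described by one linear inequality per labeling. Finding the most violated inequality is a minimum cut problem, so the ellipsoid method computes $p$ in polynomial time.

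For the converse, let all answers be $0$. The labeling $\ell=0$ has cost $0$, so $p_v=0$ whenever $d_v>0$. The labeling $\ell=\mathbf 1_C$ then gives $d(C)\le w(C)/\tau+u(C\cap L)$. This holds for every $C$, so $\Psi_u(L)\ge\tau$. ∎

Combining this lemma with Theorems 1.1 and 1.2 gives the learning guarantee.

**Corollary B.2.** *Suppose that some learner that chooses at most $k$ queries deterministically, possibly adaptively, is $(\tau,u)$-accurate on $G$. Then a polynomial-time learner with at most $k$ non-adaptive queries is $(\tau/\beta,u)$-accurate on $G$. Here $\beta=2200$ in general, and $\beta=4+\varepsilon$ if $u\equiv d(V)/k$.*
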